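# A Short Proof of the Product Form for the Half-Duplex Two-Node Slotted ALOHA Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemian and Ashtiani found the steady-state distribution, stability region and average delay of two half-duplex slotted ALOHA nodes on a collision channel. In their model, arrivals are independent from slot to slot, never occur at both nodes together, and take priority over transmission. We give a short, elementary proof of their result for all transmission probabilities strictly between zero and one. When the outside world is treated as a third node, one formula describes every change of state. Multiplied by a geometric weight, this formula is symmetric in its two indices, which is detailed balance. No product-form theorem is used, and the stability condition is shown to be necessary as well as sufficient.

**Index Terms:** Slotted ALOHA, half-duplex, detailed balance, stability region, delay.

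## I. Introduction

Buffered slotted ALOHA is hard to analyze because a node interferes with its neighbors only while it holds packets. The service that one queue receives therefore depends on the contents of the others.

For two full-duplex nodes, Rao and Ephremides [1] obtained the stability region by comparison with dominant systems. Delay has required heavier tools. For example, Dimitriou and Pappas [2] used boundary value problems to treat two nodes with queue-aware transmission.

Hashemian and Ashtiani [3] discovered that the half-duplex network with mutually exclusive arrivals has an explicit solution: in steady state, its two queue lengths are independent and geometric. Their proof rests on a general theorem about state-dependent networks with batch movements [4, Ch. 9]. To apply it, they introduce four-component movement vectors, an auxiliary Markov chain on state–movement pairs, the classes of that chain, and three functions $\Phi$, $\Psi$ and $\nu$. A factorization must then be verified for seven rates. We know of no other published proof of their result.

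General criteria offer another possible route. Latouche and Miyazawa [5] characterized product form for reflecting random walks in the quarter plane. Kobayashi, Miyazawa and Shimizu [6] characterized the related property of structure-reversibility. These criteria impose separate conditions on the interior and on the boundary faces.

Our method is detailed balance, used as in the classical theory of reversible migration processes of Kingman [7] and Kelly [8, Ch. 6]. The final formulas and the weight $\Phi$ are due to [3]. The symmetry we exploit is also implicit there, since their $\nu$ takes the same value on a movement and its opposite. The contribution of this note is the shorter proof:

- One identity, valid in the interior and on the boundary alike, replaces the general theorem, the auxiliary chain and the seven verifications. The probability that the state stays unchanged, which is the most complicated rate in [3], is never computed.
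- A standard uniqueness argument, given in full, shows that no steady state exists outside the stated stability region. The theorem quoted in [3] gives only the sufficient direction.

Section II fixes the model. Section III proves the product form, and Section IV deduces the stability region and the delay. Section V gives an example, and Section VI concludes.

## II. System Model

We use the model of [3]. Two nodes with unlimited first-come first-served buffers send to a common receiver in slots $t=0,1,\dots$. In each slot, independently of the past, exactly one of the following occurs:

- a packet arrives at node 1, with probability $\lambda_1\ge 0$;
- a packet arrives at node 2, with probability $\lambda_2\ge 0$;
- no packet arrives, with probability $1-\lambda$, where $\lambda=\lambda_1+\lambda_2\le 1$.

A node that receives a packet is silent in that slot. Otherwise node $i$, if nonempty, transmits with probability $P_i\in(0,1)$, independently of all other choices. A lone transmission delivers its packet. Two simultaneous transmissions collide, and both packets stay in their queues.

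The vector $\bar n(t)=(n_1(t),n_2(t))$ of queue lengths at the start of slot $t$ is a Markov chain on $\mathbb Z_{\ge0}^2$. Let $p$ be its transition matrix. A nonnegative function $u$ on the states is *invariant* if $up=u$, and a *steady-state distribution* is an invariant function with sum one. The network is *stable* if it has a steady-state distribution.

A packet that arrives in slot $a$ and is delivered in slot $d$ has delay $d-a$. The *average delay* $D_i$ is the long-run average of this quantity over the packets of node $i$, for a network started empty or in steady state.

## III. Queueing Theoretic Analysis

### A. One Formula for All Changes of State

Let $\bar e_1=(1,0)$ and $\bar e_2=(0,1)$. Give the outside world the index $0$, and set

$$
\bar e_0=(0,0),\qquad \lambda_0=1-\lambda,\qquad P_0=1 .
$$

In a given slot, let $i$ be the node that delivers a packet and $j$ the node that receives one, with $0$ meaning none. Half-duplex operation excludes $i=j\neq0$, and $i=j=0$ leaves the state unchanged. Every change of state therefore has the form

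$$
\bar m+\bar e_i\ \longrightarrow\ \bar m+\bar e_j,\qquad i\ne j,
$$

where $\bar m\in\mathbb Z_{\ge0}^2$ counts the packets that stay in place. The six differences $\bar e_j-\bar e_i$ are distinct, so the two states determine $i$, $j$ and $\bar m$.

Let $k$ be the third index, so that $\{i,j,k\}=\{0,1,2\}$. Put $q_k(\bar m)=1-P_k$ if $k\neq0$ and $m_k>0$, and $q_k(\bar m)=1$ otherwise. Then

$$
p(\bar m+\bar e_i,\ \bar m+\bar e_j)=\lambda_j\,P_i\,q_k(\bar m). \tag{1}
$$

Indeed, the transition occurs exactly when the following three conditions hold, and each contributes one factor.

1. The arrival outcome is $j$. If $j\ne0$, this silences node $j$.
2. If $i\ne0$, node $i$ transmits. It is nonempty and receives no packet, so this has probability $P_i$.
3. If $k\ne0$, node $k$ is silent. Otherwise it would collide with node $i$ or, when $i=0$, deliver a packet itself. It holds $m_k$ packets and receives none, so it is silent with probability $q_k(\bar m)$.

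### B. The Steady-State Distribution

**Theorem 1.** *In the model of Section II, suppose that $\lambda<1$ and put*

$$
\rho_i=\frac{\lambda_i}{P_i(1-\lambda)},\qquad i=1,2 .
$$

*A steady-state distribution exists if and only if $\rho_1<1$ and $\rho_2<1$. In that case it is unique and, with $0^0=1$, equals*

$$
\pi(\bar n)=(1-\rho_1)\rho_1^{n_1}\,(1-\rho_2)\rho_2^{n_2}. \tag{2}
$$

*Proof.* Let $\Phi(\bar n)=\rho_1^{n_1}\rho_2^{n_2}$. For each $i\in\{0,1,2\}$ we have $\Phi(\bar m+\bar e_i)P_i=\Phi(\bar m)\lambda_i/\lambda_0$. Hence (1) gives

$$
\Phi(\bar m+\bar e_i)\;p(\bar m+\bar e_i,\ \bar m+\bar e_j)
=\frac{\lambda_i\lambda_j}{\lambda_0}\,\Phi(\bar m)\,q_k(\bar m). \tag{3}
$$

The right side is symmetric in $i$ and $j$. Thus $\Phi(\bar n)p(\bar n,\bar n')=\Phi(\bar n')p(\bar n',\bar n)$ for all pairs of states, the case $\bar n=\bar n'$ being trivial. Summing over $\bar n$ gives $\Phi p=\Phi$. The sum of $\Phi$ is finite exactly when $\rho_1,\rho_2<1$, and normalizing it then gives the steady-state distribution (2).

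For necessity and uniqueness, it suffices to show that any steady-state distribution $\mu$ equals $c\Phi$ with $c=\mu(\bar 0)$. Let $v=\min(\mu,c\Phi)$. Since $\mu$ and $c\Phi$ are invariant, $vp\le v$. Both sides have the same finite sum, so $vp=v$. Therefore

$$
u=|\mu-c\Phi|=\mu+c\Phi-2v
$$

is invariant, and $0=u(\bar 0)\ge u(\bar n)\,p^t(\bar n,\bar 0)$ for all $\bar n$ and $t$. By (1) with $j=0$, the packets can leave one at a time, so $p^t(\bar n,\bar 0)>0$ for $t=n_1+n_2$. Hence $u=0$. $\blacksquare$

The second paragraph is a standard argument for the uniqueness of invariant measures. Writing it out makes the proof independent of any cited result and covers the reducible cases $\lambda_1=0$ or $\lambda_2=0$.

## IV. Stability Region and Average Delay

**Corollary 1.** *The network of Section II is stable if and only if*

$$
\lambda_i<P_i(1-\lambda_1-\lambda_2),\qquad i=1,2. \tag{4}
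$$

*If (4) holds and $\lambda_i>0$, then almost surely*

$$
D_i=\frac{\rho_i}{\lambda_i(1-\rho_i)}=\frac{1}{P_i(1-\lambda)-\lambda_i}. \tag{5}
$$

*Proof.* For $\lambda<1$, the first claim is Theorem 1. For $\lambda=1$, condition (4) fails. In that case the total backlog never decreases, and in each slot it increases with conditional probability at least $1-\max(P_1,P_2)>0$. It therefore tends to infinity almost surely, and there is no steady state.

By (2), the mean length of queue $i$ is $L_i=\rho_i/(1-\rho_i)$. As in [3], formula (5) is now Little's law $D_i=L_i/\lambda_i$.

For completeness, we recall the usual renewal justification of this law (cf. [9]). Start empty, and let $T\ge1$ be the first return time to $\bar 0$. The chain is irreducible on the support of $\pi$. By the cycle formula [10, Sec. 1.7], $\mathbb E T<\infty$ and the mean number of visits to $\bar n$ during $0\le t<T$ is $\pi(\bar n)\,\mathbb ET$.

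The delays of the packets of node $i$ in this cycle add up to $\sum_{t<T}n_i(t)$, which thus has mean $L_i\,\mathbb ET$. The number of these packets has mean $\lambda_i\,\mathbb ET$, because the arrival in slot $t$ is independent of the event $\{T>t\}$. Cycles are independent and identically distributed, so the strong law of large numbers gives $D_i=L_i/\lambda_i$. A start in steady state only adds an almost surely finite initial segment. $\blacksquare$

The closure of the region (4) is the convex quadrilateral with vertices

$$
(0,0),\quad \Big(\frac{P_1}{1+P_1},0\Big),\quad \frac{(P_1,P_2)}{1+P_1+P_2},\quad \Big(0,\frac{P_2}{1+P_2}\Big).
$$

Cutting it along the diagonal through the origin gives the area reported in [3]:

$$
\frac{P_1P_2}{2(1+P_1+P_2)}\Big(\frac1{1+P_1}+\frac1{1+P_2}\Big)
=\frac{P_1P_2(2+P_1+P_2)}{2(1+P_1)(1+P_2)(1+P_1+P_2)} .
$$

## V. Numerical Example

Simulations of the network can be found in [3]. Here we illustrate (3) with exact values. Take $\lambda_1=\lambda_2=1/6$, $P_1=1/2$ and $P_2=3/4$. Then $\rho_1=1/2$ and $\rho_2=1/3$, and the average delays are $6$ and $3$ slots. For $\bar m=(1,1)$, the three pairs of opposite transitions balance as follows.

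| $\bar n$ | $\bar n'$ | $\Phi(\bar n)\cdot p(\bar n,\bar n')$ | $\Phi(\bar n')\cdot p(\bar n',\bar n)$ | Common value |
|---|---|---|---|---|
| $(1,1)$ | $(2,1)$ | $\frac16\cdot\frac1{24}$ | $\frac1{12}\cdot\frac1{12}$ | $\frac1{144}$ |
| $(1,1)$ | $(1,2)$ | $\frac16\cdot\frac1{12}$ | $\frac1{18}\cdot\frac14$ | $\frac1{72}$ |
| $(2,1)$ | $(1,2)$ | $\frac1{12}\cdot\frac1{12}$ | $\frac1{18}\cdot\frac18$ | $\frac1{144}$ |

## VI. Conclusion

The product form found by Hashemian and Ashtiani follows from the single identity (3), which shows that the stable network is reversible. Interference enters the probability of a change of state only through the factor $q_k(\bar m)$. That factor is the same in both directions, so it cancels from the balance equation. The stability region then follows from summing two geometric series, and the delay from Little's law.
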